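# Learning Sums of Random Modular Experts: Polynomial Time for Two, Low-Degree Hardness for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are observed to grok modular tasks of the form $h(g_1(x)+g_2(y)) \bmod p$, and networks that solve modular tasks can be wired together as "experts" to compute their sum. We ask whether such a sum can be *learned* from its table. For experts with uniformly random inner bijections and uniformly random outer functions, and for large primes $p$, we prove a transition between two and three experts.

(i) A sum of two experts can be learned in polynomial time, to accuracy $1-o(1)$, from a random $p^{-1/200}$ fraction of its table. The algorithm is algebraic, and it works even if all symbols are renamed.

(ii) For three or more experts, every learner whose logits are polynomials of degree at most $p^{1/100}$ in the one-hot training labels has asymptotically trivial test square loss, at every training fraction. Statistically, $p^{1+o(1)}$ examples suffice for any fixed number of experts.

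(iii) The lower bound covers every network of bounded polynomial degree in its weights, at any width, trained on square loss for up to $c\log p$ gradient steps.

## 1 Introduction

Modular arithmetic is the standard setting for studying *grokking*, in which a network generalizes long after fitting its training set (Power et al., 2022). For modular addition, much is known about the learned features and about how they arise (Nanda et al., 2023; Gromov, 2023; Mohamadi et al., 2024; He et al., 2026). Much less is known about why networks fail on most other modular polynomials (Power et al., 2022; Furuta et al., 2024). Some failures have been explained for particular models, such as permutation-equivariant kernels (Mohamadi et al., 2024) and networks that cannot represent the target (Kam et al., 2026). These results do not say whether a better architecture would succeed.

Doshi et al. (2024) sharpened the question in two ways. They hypothesized that the learnable tasks are those of the form $h(g_1(x)+g_2(y))$, where $g_1,g_2,h$ are functions on $\mathbb F_p$. They also represented arbitrary polynomials by adding the outputs of expert networks, and suggested that a Mixture-of-Experts model might learn them. This raises a question that does not depend on the architecture: does a sum of learnable tasks remain learnable?

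In this work, we study this question for random experts. A sum of two experts is almost never of the hypothesized form, yet we learn it in polynomial time from a vanishing fraction of its table (Theorem 3.1). With three experts, low-degree polynomials have essentially the same mean square on the task as on a table of independent random labels (Theorem 2.1). Consequently, no low-degree learner generalizes.

Low-degree polynomials are a standard model of efficient inference (Hopkins, 2018; Schramm & Wein, 2022). The closest precedent for our lower bound comes from hashing. A sum of experts is a modular analogue of *double tabulation*, which Thorup (2013) proved to be highly independent. With two inputs, his theorem uses twelve summands and holds even when the inner maps are revealed. That conclusion fails for three summands, so our proof must use the fact that the inner maps are hidden. Our algorithm rests on a rigidity property like the one proved for Freiman homomorphisms of random sets by Fiz Pontiveros (2013) and Conlon & Gowers (2017). Here only a small part of the additive relations can be detected.

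## 2 Sums of Three or More Experts

Let $X$ (rows) and $Y$ (columns) be disjoint copies of $\mathbb F_p$. We call elements of $X\cup Y$ *vertices* and elements of $X\times Y$ *cells*. Consider the **random $S$-expert task**

$$
f(x,y)=\sum_{s=1}^S h_s\big(\ell_s(x,y)\big) \bmod p,\qquad \ell_s(x,y)=g_s(x)+g_s(y). \tag{1}
$$

The restrictions of $g_s:X\cup Y\to\mathbb F_p$ to $X$ and to $Y$ are uniformly random bijections. Each $h_s:\mathbb F_p\to\mathbb F_p$ is a uniformly random function, and all these choices are independent. Like every function on $\mathbb F_p^2$, the task $f$ is a modular polynomial, although we do not bound its degree.

A learner sees the labels on a training set $\Omega$ chosen independently of $f$. *Training fraction* $\alpha$ means that each cell belongs to $\Omega$ independently with probability $\alpha$. Throughout, $p$ is a large prime and implied constants are absolute.

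The task is statistically easy. There are at most $p^{3Sp}$ tables of the form (1). By a union bound, with probability at least $1-p^{-p}$, every one that fits the training set is wrong on at most $(3S+1)p\log p/\alpha$ cells. Exhaustive search therefore generalizes once $\alpha p^2\gg Sp\log p$.

### 2.1 Comparison with random labels

A function of the table has *degree at most $D$* if it is a polynomial of degree at most $D$ in the one-hot variables $\mathbf 1[f(e)=z]$. Equivalently, it is a linear combination of functions that each depend on at most $D$ cells. Let $f_{\rm rand}$ be a table of independent uniform labels.

**Theorem 2.1.** *Let $S\ge3$. There is an event $\mathcal G$ of probability $1-O(p^{-1/40})$, depending only on $g_1,g_2,g_3$, such that every complex-valued $F$ of degree at most $p^{1/100}$ satisfies*

$$
\mathbb E\big[\,|F(f)|^2\mid\mathcal G\,\big]=\big(1+O(p^{-1/10})\big)\;\mathbb E\,|F(f_{\rm rand})|^2 .
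$$

The proof is in Appendix A. Note that the table has many short linear dependencies once the $g_s$ are known. For $S=3$, the expected number of pairs of cells that agree in all three arguments $\ell_s$ is already about $p/2$. The theorem says that low-degree functions cannot exploit these dependencies.

### 2.2 Consequences for trained networks

Since the error in Theorem 2.1 is multiplicative, it can be applied directly to the test loss. Fix any $\Omega$ and any test cell $e\notin\Omega$. A *degree-$D$ learner* outputs real logits $F_z$, $z\in\mathbb F_p$, each of degree at most $D$ in the training labels. Its coefficients may depend arbitrarily on $\Omega$, on $e$, and on independent randomness.

**Corollary 2.2.** *Let $S\ge3$.*

*(a) Every learner of degree at most $p^{1/100}$ satisfies*

$$
\mathbb E\sum_z\big(F_z-\mathbf 1[f(e)=z]\big)^2\ \ge\ 1-O(p^{-1/40}).
$$

*For comparison, outputting zero gives loss $1$.*

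*(b) Suppose the learner has degree at most $p^{1/200}$ and its logits lie in $[-1,1]$ on every $S$-expert task. Put $\gamma=p^{-1/1000}$. The probability that the correct logit exceeds all others by at least $\gamma$ is $O(\gamma)$.*

**Corollary 2.3.** *Let $S\ge3$, and consider a network whose logits are polynomials of degree at most $q\ge1$ in its weights. Train it on square loss for $T$ steps of gradient descent. The initialization, minibatches, learning rates, momentum and weight decay are arbitrary, but independent of the task. If $(2q)^{T+1}\le p^{1/100}$, its test loss obeys Corollary 2.2(a).*

This includes MLPs with power activations, and mixtures of them with polynomial gates, at any width.

## 3 Sums of Two Experts

Now consider $S=2$. Write $g(v)=(g_1(v),g_2(v))\in\mathbb F_p^2$, and call this the *position* of the vertex $v$. The label $f(x,y)$ depends only on $g(x)+g(y)$.

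### 3.1 Symmetric blocks

A *node* is a pair $(x,y)$, and its *offset* is $g(x)-g(y)$. A *block* is a list of seven nodes $(x_i,y_i)$ with fourteen distinct vertices. We call a block

- *aligned* if its seven offsets are equal;
- *symmetric* if $f(x_i,y_j)=f(x_j,y_i)$ for all $i\ne j$;
- *observed* if the 42 cells $(x_i,y_j)$, $i\ne j$, belong to $\Omega$.

The three-node version of a symmetric block is the classical Thomsen figure of web geometry.

Aligned blocks are symmetric. With $S$ experts, the expected number of blocks aligned in every expert has order $p^{14-6S}$. They are thus plentiful for two experts and typically absent for three. For two experts, we show that with high probability every symmetric block is aligned. Equalities between labels then reveal linear equations on the hidden positions.

### 3.2 Learning algorithm

1. List the observed symmetric blocks. Compute the space $\mathcal V$ of functions $\varphi:X\cup Y\to\mathbb F_p$ for which $\varphi(x_i)-\varphi(y_i)$ is independent of $i$ on each listed block.
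2. For each four vertices, find all vertices $v$ at which every $\varphi\in\mathcal V$ is determined by its values at those four. Let $U$ be a largest set found in this way. The restriction $\mathcal V|_U$ has dimension at most four.
3. For each pair $\varphi_1,\varphi_2\in\mathcal V|_U$, solve the linear system
$$
\zeta(f(x,y))=H_1\big(\varphi_1(x)+\varphi_1(y)\big)+H_2\big(\varphi_2(x)+\varphi_2(y)\big), \tag{2}
$$
where $(x,y)$ ranges over the training cells with $x,y\in U$. The unknowns are the $\mathbb F_p$-valued functions $\zeta,H_1,H_2$. Keep any pair for which every two distinct labels are separated by $\zeta$ in some solution.
4. For $x,y\in U$, predict the label which, put in place of $f(x,y)$, satisfies (2) for all solutions. If there is no such label, or if the cell is not in $U$, predict arbitrarily.

There are at most $p^{14}$ blocks and $p^8$ pairs, so the running time is polynomial. No arithmetic is performed on the names of rows, columns or labels. Like a network with one-hot encodings, the algorithm can be run after all of them are renamed.

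**Theorem 3.1.** *Let $S=2$ and $\alpha\ge p^{-1/200}$. With probability $1-o(1)$ over the task and the training set, the algorithm is correct on all but an $O(p^{-1/100})$ fraction of the $p^2$ cells.*

Two experts also differ provably from both one expert and three.

**Proposition 3.2.** *Let $S=2$.*

*(a) With probability $1-o(1)$, there are no functions $a,b,h$ on $\mathbb F_p$ with $f(x,y)=h(a(x)+b(y))$ for all $x,y$.*

*(b) The number $N$ of symmetric blocks has degree at most 42 and satisfies $\mathbb E\,N(f_{\rm rand})^2=O(p^{-7})$, whereas $N(f)\ge1$ with probability $1-o(1)$. Hence Theorem 2.1 fails for $S=2$.*

Both statements are proved in Appendix B.

## 4 Discussion

We have shown that the single-expert form is not the limit of efficient learning, even for a learner that treats all symbols as unrelated tokens. We have also found an obstacle to learning sums of experts from their combined output. With three random experts, a low-degree learner does essentially no better than on random labels.

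The results have three limitations. First, they concern random experts and large $p$. They do not classify individual polynomials of bounded degree, such as those in the experiments of Doshi et al. (2024). Second, the algorithm is not a neural network, and we have not tried to make it practical. Third, the lower bound is unconditional but restricted to low-degree learners. It does not cover arbitrarily long training, and low-degree hardness does not always imply computational hardness (Mao, 2026). In our model, for example, all rows have the same sum. A single withheld cell can therefore be recovered by a simple computation of high degree.

That computation is unavailable when a constant fraction of cells is withheld at random. We leave the following strengthening as a conjecture.

**Hypothesis 4.1.** *Fix $S\ge3$ and $\alpha<1$. Every polynomial-time learner has expected test accuracy $o(1)$ on the random $S$-expert task.*

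## Appendix A: Proofs for three or more experts

Put $D=\lfloor p^{1/100}\rfloor$. A cell lies *in* a vertex set $U$ if both its row and its column belong to $U$.

### A.1 Collisions

A *collision* of expert $s$ is a pair of distinct cells with the same value of $\ell_s$. Since $g_s$ is injective on rows and on columns, a collision has four distinct vertices. It gives a linear relation

$$g_s(x)+g_s(y)-g_s(x')-g_s(y')=0.$$

Let $r_s(U)$ be the rank over $\mathbb F_p$ of the coefficient vectors of these relations, taken over the collisions in $U$. Put $R(U)=r_1(U)+r_2(U)+r_3(U)$. Lemma A.1 and the case $j=1$ of Lemma A.2 follow the counting argument of Thorup (2013).

**Lemma A.1.** *For a fixed set $U$ of size $u\le p/2$ and an integer $k\ge0$, we have $\mathbb P(R(U)\ge k)\le(6u^4/p)^k$.*

*Proof.* There are at most $(3u^4)^k$ ways to choose $k$ relations and assign them to experts. Suppose that $r$ independent relations are assigned to one expert. They determine $r$ values of $g_s|_U$ from the others. Expose those values last. Each is correct with conditional probability at most $1/(p-u)\le2/p$. The experts are independent, so the bound follows. ∎

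Let $\mathcal G$ be the event that

$$R(U)<\tfrac{21}{20}|U|\qquad\text{whenever }1\le|U|\le4D.$$

Sets of fewer than four vertices contain no collision. Therefore

$$
\mathbb P(\mathcal G^c)\le\sum_{u=4}^{4D}(2p)^u(6u^4/p)^{21u/20}\le\sum_{u\ge4}\big(Cp^{-0.008}\big)^u=O(p^{-1/40}).
$$

Let $d_{s,U}(v)$ be the number of cells containing $v$ that take part in a collision of expert $s$ in $U$.

**Lemma A.2.** *Suppose $d_{s,U}(v)\ge j$ for every $v\in U$. Then $r_s(U)\ge\beta_j|U|$, where $\beta_1=1/4$, $\beta_2=3/10$ and $\beta_3=7/20$.*

*Proof.* Order $U$ uniformly at random. Call $v$ *late* if it is the last vertex of some collision in $U$. Choosing one such collision for each late vertex gives a triangular, hence independent, system. It suffices to show that each $v$ is late with probability at least $\beta_j$.

Choose $j$ colliding cells at $v$ and a collision for each. Write their vertex sets as $\{v\}\cup T_i$, with $|T_i|=3$. We use two facts.

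- *The $T_i$ are distinct.* Otherwise two rows and two columns would satisfy both $\ell_s(x,y)=\ell_s(x',y')$ and $\ell_s(x,y')=\ell_s(x',y)$. Adding gives $2g_s(x)=2g_s(x')$, which is impossible.
- *Three of the $T_i$ cannot share two elements.* Indeed, three vertices, say $x,x',y$, lie in at most two collisions. The cell containing $y$ is $(x,y)$ or $(x',y)$, and the fourth vertex is then determined.

The vertex $v$ follows all of a set $T$ with probability $1/(|T|+1)$. This gives $1/4$ for $j=1$, and at least $1/2-1/5=3/10$ for $j=2$.

Let $j=3$. If two triples are disjoint, they already give $1/2-1/7>7/20$. Otherwise, let $a\in\{0,1,2,3\}$ be the number of pairs of triples that share two elements. The other pairs share one, and all three share at most one. Thus $|T_1\cup T_2\cup T_3|\le7-a$. By inclusion–exclusion, $v$ is late with probability at least

$$
\frac34-\frac a5-\frac{3-a}6+\frac1{8-a}\ \ge\ \frac7{20}. \qquad ∎
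$$

### A.2 Linear dependencies among labels

Call $w\in\mathbb F_p^{X\times Y}$ a *check* if

$$\sum_{e:\ \ell_s(e)=z}w_e=0\qquad\text{for all }z\in\mathbb F_p\text{ and }s=1,2,3.$$

Let $\tau(U)$ be the dimension of the space of checks supported on the cells in $U$. We use the same notation for checks supported on a set of cells. Let $V(w)$ be the set of vertices of the cells in $\operatorname{supp}w$. For each of the three experts, every cell in the support of a check collides with another cell of that support.

**Lemma A.3.** *Assume $\mathcal G$, and let $|U|\le4D$. Then $\tau(U)\le\frac23R(U)\le|U|$. If moreover $U=V(w)$ for a check $w$, then*

$$|U|+\tau(U)\le2R(U)-|U|/5. \tag{3}$$

*Proof.* Put $d_U(v)=\min_{s\le3}d_{s,U}(v)$. Among the cells containing $v$, all checks in $U$ are supported on one fixed set of $d_U(v)$ cells. Deleting $v$ therefore lowers $\tau$ by at most $d_U(v)$. If $d_U(v)\ge1$, it also lowers $R$ by at least 3, since each expert has a relation involving $v$.

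By Lemma A.2 and $\mathcal G$, every nonempty set of at most $4D$ vertices has a vertex with $d\le2$. Deleting such vertices one at a time gives $\tau(U)\le\frac23R(U)$, and $\frac23R(U)\le|U|$ on $\mathcal G$.

For (3), delete vertices with $d\le1$ for as long as possible, recomputing $d$ after each deletion. Let $U'$ be the remaining set, which may be empty. Write $u,R$ for the size and rank of $U$, and $u',R'$ for those of $U'$. The deletion bounds and Lemma A.2 give

$$\tau(U)\le\tfrac13(R-R')+\tfrac23R',\qquad R'\ge\tfrac9{10}u'.$$

Since $U=V(w)$, each vertex of $U\setminus U'$ lies in a collision in $U$ for every expert. For a given expert, repeatedly choose a collision through a vertex of $U\setminus U'$ that is not yet covered. Its relation is independent of the earlier ones and of all relations in $U'$, and it covers at most four vertices. Hence $R-R'\ge\frac34(u-u')$. Combining these bounds,

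$$
2R-\tau(U)\ \ge\ \tfrac53(R-R')+\tfrac43R'\ \ge\ \tfrac54(u-u')+\tfrac65u'\ \ge\ \tfrac65u. \qquad ∎
$$

### A.3 Proof of Theorem 2.1

Expand $F=\sum_t c_t\chi_t$, where $\chi_t(f)=\exp\big(2\pi i\sum_e t_ef(e)/p\big)$ and $t\in\mathbb F_p^{X\times Y}$ has at most $D$ nonzero entries. Then $\mathbb E|F(f_{\rm rand})|^2=\sum_t|c_t|^2$.

Fix all the $g_s$ and average over the $h_s$. The mean of $\chi_w(f)$ is either 0 or 1, and it is 0 unless $w$ is a check. This holds for every $S\ge3$. Write $t\sim t'$ if $t-t'$ is a nonzero check. Then

$$
\Big|\,\mathbb E_h|F(f)|^2-\sum_t|c_t|^2\Big|\le\sum_{t\sim t'}|c_t||c_{t'}|. \tag{4}
$$

Assume $\mathcal G$. We bound (4) by a Schur test whose weights depend on the hidden bijections.

**Weights.** For $t\sim t'$, let $U=V(t-t')$ and $u=|U|$, so that $4\le u\le4D$. Let $E$ and $E'$ be the sets of cells in $U$ on which $t$ and $t'$, respectively, are nonzero. Define

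$$m(t,t')=|U\setminus V(t)|+\tau(E').$$

Put $W=U\cap V(t)\cap V(t')$. Since $U\subseteq V(t)\cup V(t')$, we have $|U\setminus V(t)|+|U\setminus V(t')|=u-|W|$. A check supported on both $E$ and $E'$ is supported in $W$. Hence

$$\tau(E)+\tau(E')\le\tau(U)+\tau(W)\le\tau(U)+|W|.$$

Together with (3), this gives

$$m(t,t')+m(t',t)\le u+\tau(U)\le2R(U)-u/5 .$$

The weighted arithmetic–geometric mean inequality and the symmetry of $\sim$ now yield

$$
\sum_{t\sim t'}|c_t||c_{t'}|\le\sum_t|c_t|^2\sum_{t'\sim t}p^{[m(t',t)-m(t,t')]/2}
\le\sum_t|c_t|^2\sum_{t'\sim t}p^{R(U)-u/10-m(t,t')}. \tag{5}
$$

**Summing over $t'$.** Fix $t$ and $U$. The vector $t'$ lies in an affine space of dimension $\tau(U)\le u$.

The set $E'$ is determined by which of at most $u^2/4$ affine functions on this space vanish at $t'$. Such a vanishing set is determined by the affine subspace it cuts out, and hence by at most $\tau(U)$ of its members. So there are at most $(1+u^2/4)^{u}\le u^{2u}$ possible sets $E'$.

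Two vectors $t'$ with the same $E'$ differ by a check supported on $E'$. There are thus at most $p^{\tau(E')}$ of them. The last inner sum in (5) is therefore at most

$$
\sum_{4\le|U|\le4D}u^{2u}\,p^{R(U)-u/10}\,p^{-|U\setminus V(t)|}. \tag{6}
$$

**Averaging over the bijections.** Lemma A.1 gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,p^{R(U)}\big]\le\sum_{0\le k<21u/20}(6u^4)^k\le2(6u^4)^{21u/20}.$$

Give weight 1 to each of the at most $2D$ vertices of $V(t)$, and weight $1/p$ to every other vertex. The total weight is at most $2D+2$, so

$$\sum_{|U|=u}p^{-|U\setminus V(t)|}\le(2D+2)^u.$$

The expectation of $\mathbf 1_{\mathcal G}$ times (6) is therefore at most

$$
2\sum_{u=4}^{4D}\Big[(2D+2)\,u^2\,(6u^4)^{21/20}\,p^{-1/10}\Big]^u\le2\sum_{u\ge4}\big(Cp^{-0.028}\big)^u=O(p^{-1/10}),
$$

uniformly in $t$. Substituting into (4) and dividing by $\mathbb P(\mathcal G)$ proves the theorem. ∎

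### A.4 Proofs of the corollaries

We condition throughout on the learner's independent randomness.

*Corollary 2.2(a).* Under $f_{\rm rand}$, the test label is uniform and independent of the logits, so the expected loss is at least $1-1/p$. Apply Theorem 2.1 to each $F_z-\mathbf 1[f(e)=z]$, sum over $z$, and use that the loss is nonnegative outside $\mathcal G$. ∎

*Corollary 2.2(b).* Put $k=\lceil8\gamma^{-2}\log p\rceil$ and $K=\lceil1/\gamma\rceil$. Let $\sigma$ be the polynomial of degree at most $k$ given on $[-2,2]$ by

$$\sigma(a)=\mathbb P\big(\mathrm{Bin}(k,\tfrac12+\tfrac a4)\ge k/2\big).$$

On this interval it takes values in $[0,1]$, and it is at least $1/2$ for $a\ge0$. By Hoeffding's inequality, it is at most $1/p$ for $a\le-\gamma$. Define

$$G_z=\Big(1-\frac1p\sum_{z'}\sigma(F_{z'}-F_z)\Big)^K,\qquad G_*=\sum_zG_z\,\mathbf 1[f(e)=z].$$

These have degree $O(p^{0.008}\log p)\le D$.

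On an $S$-expert task, the label with the $j$-th largest logit has $G_z^2\le e^{-Kj/p}$. Hence $\frac1p\sum_zG_z^2\le1/K$. Under $f_{\rm rand}$, we have $\mathbb EG_*^2=\frac1p\sum_z\mathbb EG_z^2$. Applying Theorem 2.1 to both sides of this identity gives $\mathbb E[G_*^2\mid\mathcal G]=O(1/K)$.

If the correct logit wins by at least $\gamma$, then $G_*\ge(1-2/p)^K\ge1/2$. This event therefore has probability at most $O(1/K)+\mathbb P(\mathcal G^c)=O(\gamma)$. ∎

*Corollary 2.3.* If the weights have degree at most $d$ in the training labels, where $d\ge1$, then the gradient of the square loss has degree at most $(2q-1)d$. Momentum and weight decay form only linear combinations. By induction, the weights have degree at most $(2q)^T$ after $T$ steps, and the logits have degree at most $(2q)^{T+1}$. ∎

## Appendix B: Proofs for two experts

"With high probability" means with probability $1-o(1)$. Put $\eta=p^{-1/100}$ and $n=\lfloor p^{19/20}\rfloor$.

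### B.1 Symmetric blocks are aligned

**Lemma B.1.** *With probability $1-O(1/p)$, every symmetric block is aligned.*

*Proof.* A non-aligned block can be reordered so that its first two offsets differ. Fix a block. We show that it is symmetric with different first two offsets with probability $O(p^{-15})$. A union bound over at most $p^{14}$ blocks then finishes the proof.

Expose the nodes in order. After $j$ nodes, we have exposed their positions and the values of $h_s$ at the arguments $\ell_s(x_i,y_k)$ with $i\ne k$ and $i,k\le j$. Call these arguments *old*. If the first two offsets differ, the first equation holds with probability $1/p$.

Now let $j\ge2$ and add a node $(x,y)$. There are $j$ new equations $f(x,y_i)=f(x_i,y)$. For each expert $s$, consider three coincidences:

- (a) some $\ell_s(x,y_i)$ is old;
- (b) some $\ell_s(x_i,y)$ is old;
- (c) some $\ell_s(x,y_i)$ equals some $\ell_s(x_k,y)$.

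They confine $g_s(x)$, $g_s(y)$ and $g_s(x)-g_s(y)$, respectively, to sets of bounded size. Each has conditional probability $O(1/p)$, and any two together have probability $O(p^{-2})$. The two experts are independent. There are three cases.

1. For some expert, (c) fails and at least one of (a), (b) fails. Then each new equation contains an unexposed value of $h_s$ that occurs nowhere else in the equations. They all hold with probability $p^{-j}$.
2. Each expert has a coincidence, and one has at least two. This has probability $O(p^{-3})$.
3. Both experts have (c) and no other coincidence. This has probability $O(p^{-2})$, and no new argument is old. The new offset differs from that of node 1 or node 2. The corresponding equation is nontrivial in the unexposed values, so it holds with probability $1/p$.

Thus the step succeeds with probability $O(p^{-\min(j,3)})$. Multiplying over the steps gives $O(p^{-1}p^{-2}p^{-12})$. ∎

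### B.2 Attaching vertices to a seed

We use the following estimate twice. Suppose that at most $p/4$ positions have been exposed, and that exactly $\nu$ nodes of a block contain an unexposed vertex. Then

$$
\mathbb P(\text{the block is aligned}\mid\text{exposed positions})=O\big(p^{-2\min(\nu,6)}\big). \tag{7}
$$

To see this, use a fully exposed node to fix the offset, exposing one node first if necessary. Each remaining incomplete node must then take a prescribed position at one unexposed vertex.

Fix a *seed* $U_0$ of $n$ rows and $n$ columns. It is used only in the analysis. A vertex outside $U_0$ is *anchored* if it lies in the first node of an aligned observed block whose other thirteen vertices are in $U_0$.

**Lemma B.2.** *A fixed outside vertex is anchored with probability $1-O(p^{-0.14})$.*

*Proof.* A fixed block is aligned with probability $(1+O(1/p))p^{-12}$. Indeed, $p^{16}$ of the $p^{28}$ assignments of positions are aligned, and all but an $O(1/p)$ fraction of them respect injectivity. In the same way, two blocks sharing exactly one vertex are both aligned with probability $(1+O(1/p))p^{-24}$. Such blocks have disjoint sets of cells.

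The number of anchoring blocks therefore has mean $\mu_0=\Theta(n^{13}p^{-12}\alpha^{42})=\Omega(p^{0.14})$.

Condition on one anchoring block and its positions, and count the candidates that share at least two vertices with it. Those with $\nu\le6$ incomplete nodes number $O(p^{2\nu})$. Those with $\nu=7$ number $O(p^{12})$. By (7), the expected number that are aligned is $O(1)$.

The variance is thus $O(\mu_0+\mu_0^2/p)$, and Chebyshev's inequality applies. ∎

The *seed data* are the positions in $U_0$ and the training cells in $U_0$. The *state* of an outside vertex consists of its position and its *mask*, the set of seed vertices with which it forms a training cell. Given the seed data, the state determines whether the vertex is anchored. For each anchored state, fix one anchoring block.

An *ideal* row or column state has a uniform position in $\mathbb F_p^2$ and an independent $\alpha$-random mask. Declare it unanchored if its position conflicts with injectivity on the seed. Given the seed data, an actual state is within total variation distance $O(n/p)$ of an ideal one.

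By Lemma B.2 and Markov's inequality, with high probability the seed data are such that an ideal state is unanchored with probability $O(p^{-1/20})$. We condition on such seed data until the end of Lemma B.4.

Each function $\psi:U_0\to\mathbb F_p$ assigns a value to every anchored state through its chosen block. The value is

$$
A=\psi(y_1)+\psi(x_2)-\psi(y_2)\ \text{ for a row},\qquad B=\psi(x_1)-\psi(x_2)+\psi(y_2)\ \text{ for a column}.
$$

Unanchored states receive the value 0. Every $\varphi\in\mathcal V$ that extends $\psi$ takes the assigned value at every anchored vertex.

### B.3 Rigidity

Write $A(a)$ and $B(b)$ for the assigned values at positions $a$ and $b$, with an independent random mask in each occurrence. Call $\psi$ *consistent* if, for independent uniform $a,b,d\in\mathbb F_p^2$,

$$\mathbb P\big[A(a)-B(b)=A(a+d)-B(b+d)\big]\ge1-\eta. \tag{8}$$

This property depends only on $\psi$ and the seed data.

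**Lemma B.3.** *With high probability, the restriction of every $\varphi\in\mathcal V$ to $U_0$ is consistent.*

*Proof.* Fix an inconsistent $\psi$. A *witness* is an aligned observed block outside the seed whose first two nodes have all four vertices anchored and have different values of $A-B$. If a witness exists, $\psi$ does not extend to an element of $\mathcal V$.

Put $\mu=p^2\alpha^{42}\ge p$. There are $(1-o(1))p^{14}$ outside blocks, each with $p^{16}$ aligned assignments of positions. All but an $O(n/p)$ fraction of these assignments respect injectivity, and each that does has probability at least $p^{-28}$. The masks are independent of the positions and of the 42 cells of the block. The expected number of witnesses is therefore at least

$$(1-o(1))\,\mu\,\big(\eta-O(p^{-1/20})\big)\ge\eta\mu/2 .$$

The expected number of aligned observed outside blocks is $O(\mu)$. Given one of them, (7) shows that those sharing exactly one vertex with it contribute $O(p^{13}p^{-12}\alpha^{42})=O(\mu/p)$ in expectation. Those sharing more contribute $O(1)$, as in Lemma B.2. So the expected number of intersecting pairs is at most $C\mu^2/p$, with $C\ge1$.

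Let $Z$ be the largest number of vertex-disjoint witnesses. Keep each witness independently with probability $\kappa=\eta p/(4C\mu)$, and delete one member of each surviving intersecting pair. This gives

$$\mathbb EZ\ge\kappa\eta\mu/2-C\kappa^2\mu^2/p=\Omega(\eta^2p).$$

Group the training indicators outside the seed by vertex. Assign a cell to its row if that row is outside the seed, and to its column otherwise. Changing one group changes $Z$ by at most 1. Transposing two outside values of one bijection changes $Z$ by at most 2.

Exposing the bijections one value at a time, and then the groups, therefore gives a Doob martingale with $O(p)$ bounded increments. By Azuma's inequality,

$$\mathbb P(Z=0)\le\exp(-\Omega(\eta^4p))=\exp(-\Omega(p^{0.96})).$$

There are only $p^{2n}=\exp(O(p^{0.95}\log p))$ functions $\psi$, so a union bound applies. ∎

Let $\mathcal V_0$ be the span of $g_1,g_2,\mathbf 1_X,\mathbf 1_Y$.

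**Lemma B.4.** *With high probability, every $\varphi\in\mathcal V$ agrees with an element of $\mathcal V_0$ on all but $O(\eta p)$ vertices.*

*Proof.* We use the linearity test of Blum, Luby & Rubinfeld (1993) in the following form. If a map $L$ between finite abelian groups violates $L(d+d')=L(d)+L(d')$ on a fraction $\delta<1/6$ of pairs, then it agrees with a homomorphism outside a set of density at most $2\delta$.

Fix a consistent $\psi$. Resampling the mask of $A(a)$ in (8) shows that two independent copies of $A(a)$ agree with probability at least $1-2\eta$, on average over $a$. So $A(a)$ equals its most likely value $A_0(a)$ with probability at least $1-2\eta$. Define $B_0$ in the same way. Then

$$A_0(a+d)-A_0(a)=B_0(b+d)-B_0(b) \tag{9}$$

with probability at least $1-9\eta$.

Apply (9) to two independent points $a,\tilde a$ with the same $b,d$, and fix the best $\tilde a$. The map $L(d)=A_0(\tilde a+d)-A_0(\tilde a)$ then violates additivity with probability at most $18\eta$. Hence $A_0=\lambda+c$ outside a set of density $O(\eta)$, for a linear map $\lambda$ and a constant $c$. Substituting into (9) and fixing the best $b$ gives $B_0=\lambda+c'$ outside a set of density $O(\eta)$.

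Count the outside vertices that are unanchored, or whose assigned value differs from $\lambda\circ g+c\mathbf 1_X+c'\mathbf 1_Y$. This count has mean $O(\eta p)$. The martingale argument of Lemma B.3 shows that it is $O(\eta p)$ except with probability $\exp(-\Omega(\eta^2p))$. Take a union bound over consistent $\psi$, apply Lemma B.3, and add the $2n=o(\eta p)$ seed vertices. ∎

### B.4 Proof of Theorem 3.1

We use an elementary fact twice:

> **(∗)** If every vector in a subspace of $\mathbb F_p^m$ has at most $k$ nonzero entries, then the union of their supports has size at most $2k$.

Indeed, a uniform vector of the subspace is nonzero at each coordinate of that union with probability $1-1/p$.

**The set $U$ is large.** With high probability, every nonzero element of $\mathcal V_0$ has at least $p/2$ nonzero values. This is immediate unless the coefficients of $g_1$ and $g_2$ are both nonzero. In that case, its zeros on $X$ are distributed as the fixed points of a uniform permutation. There are at least $p/2$ of them with probability at most $1/\lceil p/2\rceil!$, and a union bound applies.

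By Lemma B.1, $\mathcal V_0\subseteq\mathcal V$. By Lemma B.4, each $\varphi\in\mathcal V$ is within Hamming distance $O(\eta p)$ of a unique element $\pi(\varphi)\in\mathcal V_0$. The map $\pi$ is linear, because any failure of linearity would give a nonzero element of $\mathcal V_0$ with $O(\eta p)$ nonzero values.

Apply (∗) to the subspace $\{\varphi-\pi(\varphi)\}$. Outside one set of $O(\eta p)$ vertices, $\mathcal V$ and $\mathcal V_0$ have the same restriction, of dimension at most four. Some four vertices determine that restriction. Hence the set $U$ in Step 2 omits only $O(\eta p)$ vertices.

**Step 3 succeeds.** The pair $(g_1|_U,g_2|_U)$ is among those tried. For this pair, (2) has a solution with $H_s=h_s$ in which $\zeta$ sends each label to its true value. This solution separates all labels.

**Any accepted pair generalizes.** Condition on $f$. There are at most $4^pp^{7p}\le p^{8p}$ tuples $(U,\varphi_1,\varphi_2,\zeta,H_1,H_2)$ in total. Put $k=9p\log p/\alpha$. A tuple that violates (2) on more than $k$ cells in $U$ satisfies all its training equations with probability at most $p^{-9p}$. With high probability, no such tuple does.

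For the accepted pair, the vector of discrepancies in (2) is linear in $(\zeta,H_1,H_2)$. By (∗), all solutions satisfy (2) simultaneously on all but $2k$ cells in $U$. On those cells the true label qualifies in Step 4, and it is the only one, since the solutions separate labels.

The number of errors is at most $O(\eta p^2)+2k=O(\eta p^2)$. ∎

### B.5 Proof of Proposition 3.2

(a) For two distinct rows $x,x'$, the differences $h_1(\ell_1(x,y))-h_1(\ell_1(x',y))$, $y\in Y$, have rank $p-1$ as linear forms in $h_1$. These two rows of $f$ therefore coincide with probability at most $p^{-(p-1)}$. The same holds for columns. With high probability, all rows are distinct and all columns are distinct.

A representation $h(a(x)+b(y))$ would then have $a$ and $b$ bijective. Choosing seven nodes with a common value of $a(x)-b(y)$ would give $\Omega(p^8)$ symmetric blocks. But the expected number of aligned blocks is $O(p^2)$. By Lemma B.1 and Markov's inequality, there are at most $p^3$ symmetric blocks with high probability.

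(b) Symmetry of a block consists of 21 equations on disjoint pairs of cells. Hence $N$ has degree at most 42, and $\mathbb E\,N(f_{\rm rand})\le p^{14-21}$.

Condition on one block of $f_{\rm rand}$ being symmetric. There are $O(p^{2\nu})$ blocks in which exactly $\nu$ nodes contain a vertex outside it. Each has at least $21-\binom{7-\nu}2\ge3\nu$ equations involving a cell outside the first block. The conditional mean of $N$ is therefore $O(1)$, and $\mathbb E\,N(f_{\rm rand})^2=O(p^{-7})$.

For two experts, Lemma B.2 with $\alpha=1$ shows that an aligned, hence symmetric, block exists with high probability. ∎
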